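# GAUSSIAN MIXTURE REGRESSION WITH A FINITE-SAMPLE LEAST SQUARES GUARANTEE UNDER GAUSSIAN DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regression errors are modeled by Gaussian mixtures in order to improve on least squares, but a wrong or overfitted mixture may do harm. We study an estimator that integrates the subject-specific means and precisions out of the likelihood. Suppose that the covariates are Gaussian and independent of the errors. For every sample size $n$, every dimension $p\le n-6$, and every value of the error vector, the estimator is unbiased and its covariance is at most $\{(n-p-2)/(n-p-2-a)\}^2$ times that of least squares, where the user chooses $a\in(0,1]$. The mixture model need not be correct. The same estimator is adaptive when $p$ is proportional to $n$. For independent errors from any density with finite entropy and fourth moment, and for all but $o(n)$ values of $p$, its prediction risk per coefficient is within $o(1)$ of that of the best equivariant estimator that knows the density. Such adaptation is compatible with a worst-case risk ratio of $1+\gamma_n$, where $0<\gamma_n\le1$, if and only if $\log(1/\gamma_n)=o(n)$.

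*Key words and phrases:* Adaptive estimation, high-dimensional regression, misspecification, Pitman estimator, pooled variance, superharmonic function.

## 1. Introduction

Least squares is inefficient when the regression errors are skewed, heavy-tailed, or drawn from several subgroups. A common remedy is to model them by a Gaussian mixture (Bartolucci and Scaccia (2005)). Ma and Huang (2017) give each subject its own mean and fuse the means with a concave penalty. Fan and Yin (2024) fuse both the means and the precisions, allowing $K_1$ distinct means and $K_2$ distinct precisions. They show that some local minimizer of their criterion equals the estimator that knows the memberships. Their result requires a correct model, separated parameter values, and $p\log n=o(n)$.

Two questions remain for anyone who replaces least squares by a mixture fit. How much can be lost if the mixture is wrong? Can the whole available gain be obtained when the memberships cannot be recovered and $p$ is not small?

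For fixed $p$, there are asymptotic answers. Normal-scores procedures are never less efficient than their normal-theory counterparts (Chernoff and Savage (1958)), and adaptive estimators attain the information bound at each fixed density (Bickel (1982)). For symmetric errors, Chae, Kim and Kleijn (2019) prove efficiency of posteriors based on Gaussian mixtures, and Lee, Chae and Lin (2020) treat smooth symmetric densities in sparse regression. These results give no comparison with least squares at a given sample size.

The problem changes when $p$ is proportional to $n$. Even the correctly specified maximum likelihood estimator can then be worse than least squares (El Karoui et al. (2013)). Bean et al. (2013) derive optimal M-estimators, and Barbier et al. (2019) derive Bayes-optimal errors, both for a known error distribution. Bellec and Koriyama (2025) use the data to select among convex M-estimators.

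We answer both questions for Gaussian covariates, using one estimator. Our main result is an exact inequality: whatever the errors are, and whatever structure the working mixture has, the covariance of the estimator is at most an explicit multiple of that of least squares. For $n=200$ and $a=1$, the multiple is below $1.011$ when $p=5$, and below $1.021$ when $p=100$. We then prove an oracle inequality relative to the best equivariant estimator that knows the error distribution. It holds in aggregate over $p$, and does not require smoothness, symmetry, or separation of the components. To our knowledge, neither result was previously available.

Our arguments draw on several earlier ideas. Stein (1981) links superharmonic marginal densities to minimax shrinkage, and George (1986) uses their closure under mixing. Brown (1990) and Spiess (2017) show that shrinking nuisance coefficients can reduce risk when the design is random. Here the nuisance is the entire error vector, which is held fixed, and we integrate by parts over the column space of the design. The oracle inequality uses the chain rule for relative entropy, as in Yang and Barron (1999), but runs over covariates rather than observations.

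Section 2 defines the estimator, and Section 3 compares it with least squares. Section 4 gives its oracle properties, and Section 5 discusses limitations. All proofs are in the Supplementary Material that follows.

## 2. Gaussian Mixture with Integrated Likelihood

Consider the linear model
$$y_i=\alpha+x_i^\top\beta+\epsilon_i,\qquad i=1,\dots,n,$$
with $\beta\in\mathbb R^p$. Put $N=n-1$ and $d=N-p$. To remove the intercept, fix an $n\times N$ matrix $\Gamma$ whose columns are orthonormal and orthogonal to the vector of ones. Write $y=\Gamma^\top(y_1,\dots,y_n)^\top$, and define $\epsilon\in\mathbb R^N$ and the $N\times p$ matrix $X$ in the same way.

Let $H$ be the orthogonal projection onto the columns of $X$, and let $Q=I_N-H$. The least squares estimator is $\hat\beta^{\rm ols}=(X^\top X)^{-1}X^\top y$, and its residual is $e=Qy=Q\epsilon$.

Our working model is
$$\epsilon_i=\tau U_i+\sqrt v\,\xi_i, \tag{2.1}$$
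where the $\xi_i$ are independent standard normal variables. The vector $(U_1,\dots,U_n)$ is independent of them, and has a prior law that describes the suspected heterogeneity. We write $U=\Gamma^\top(U_1,\dots,U_n)^\top$. The main example is the following *mixture prior*.

1. Draw $K_1$ and $K_2$ independently, each equal to $k\ge1$ with probability $2^{-k}$.
2. Draw independent standard normal $\mu_1,\dots,\mu_{K_1}$, standard exponential $s_1,\dots,s_{K_2}$, and weights $(\pi_{kk'})$ uniform on the simplex.
3. Draw the $U_i$ independently from $\sum_{k,k'}\pi_{kk'}N(\mu_k,s_{k'})$.

Under this prior, the errors have the mixture density
$$h_\vartheta=\sum_{k,k'}\pi_{kk'}N(\tau\mu_k,\;v+\tau^2s_{k'}),$$
where $\vartheta$ collects the parameters. As in Fan and Yin (2024), the means and precisions have separate structures. The parameter $v$ is a pooled part of all the variances.

We give $\beta$ a flat prior and, for a constant $a\in(0,1]$, give $(\tau,v)$ the improper prior
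$$\tau^{a-1}\exp\{-\tau^2/(2v)\}\,d\tau\,dv,\qquad \tau,v>0. \tag{2.2}$$
Define
$$\theta=\tau U,\qquad R=\|Q(y-\theta)\|^2+\tau^2,\qquad b=(d-2)/2.$$
After $\beta$ and $v$ are integrated out, the posterior expectation of a function $g$ of $(\tau,U)$ is
$$\langle g\rangle=\frac1Z\,E_U\int_0^\infty g\,R^{-b}\tau^{a-1}d\tau,\qquad Z=E_U\int_0^\infty R^{-b}\tau^{a-1}d\tau. \tag{2.3}$$
Our estimator is
$$\hat\beta=(X^\top X)^{-1}X^\top(y-\rho\langle\theta\rangle),\qquad \rho=\frac{d-3-a}{d-1-a}, \tag{2.4}$$
with $\langle\theta\rangle=0$ if $e=0$. It is the posterior mean of $\beta$, moved a fraction $2/(d-1-a)$ of the way toward least squares.

## 3. Comparison with Least Squares

We use the following conditions.

**(C1)** The $x_i$ are independent $N(\mu_x,\Sigma)$ vectors, independent of the errors, with $\Sigma$ nonsingular and $1\le p\le n-6$.

**(C2)** The constant $a\in(0,1]$ and the prior law of $U$ are chosen without reference to the data, and all moments of $U$ are finite.

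The estimator does not use $\mu_x$ or $\Sigma$. Condition (C2) holds for the mixture prior, and also for its versions with $K_1$ and $K_2$ fixed at any values. No condition is placed on the distribution of the true errors.

Fix $\epsilon\ne0$ and put $w=\epsilon-\theta$, so that $R=\|Qw\|^2+\tau^2$. We regard $Z$ as a function of $Q$, which ranges over the orthogonal projections of rank $d$. For $i<j$, let $A_{ij}$ be the $N\times N$ matrix with entry $1$ at $(i,j)$, entry $-1$ at $(j,i)$, and zeros elsewhere. Define
$$D_{ij}F(Q)=\frac{d}{dt}F\{\exp(-tA_{ij})\,Q\exp(tA_{ij})\}\Big|_{t=0},\qquad \nabla F=(D_{ij}F)_{i<j},\qquad LF=\sum_{i<j}D_{ij}^2F.$$
For vectors $x$ and $z$, let $x\wedge z=(x_iz_j-x_jz_i)_{i<j}$. The first lemma below comes from integrating over the pooled variance, and the second from integrating over the scale.

**Lemma 1.** *Under (C1) and (C2), $Z$ is finite and twice continuously differentiable on $\{Q:Q\epsilon\ne0\}$. On this set,*
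$$\nabla\log Z=-(d-2)\Big\langle\frac{Qw\wedge Hw}{R}\Big\rangle,\qquad LZ\le p(d-2)Z.$$

**Lemma 2.** *Under (C1) and (C2), if $e\neq0$, then $\langle\|\theta\|\rangle<\infty$ and*
$$(d-2)\Big\langle\frac{e^\top Qw}{R}\Big\rangle=d-2-a,\qquad (d-2)\Big\langle\frac{e^\top Qw}{R}\,\theta\Big\rangle=(d-3-a)\langle\theta\rangle.$$

**Theorem 1.** *Under (C1) and (C2), for every value of $\epsilon$, we have $E(\hat\beta\mid\epsilon)=\beta$ and*
$$\operatorname{Cov}(\hat\beta\mid\epsilon)\preceq\Big(\frac{n-p-2}{n-p-2-a}\Big)^2\operatorname{Cov}(\hat\beta^{\rm ols}\mid\epsilon). \tag{3.1}$$
*The same inequality holds between $E\{\|X(\hat\beta-\beta)\|^2\mid\epsilon\}$ and $E\{\|X(\hat\beta^{\rm ols}-\beta)\|^2\mid\epsilon\}$.*

Here $\preceq$ is the positive semidefinite order, so (3.1) applies to every contrast. Because the result is conditional on $\epsilon$, the errors may be discrete, dependent, heteroscedastic, or contaminated, provided they are independent of the covariates. The factor does not depend on the prior for $U$, and hence does not grow with the number of components.

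**Remark 1.** The prior for $U$ may also describe serial correlation or outliers. It may be the empirical law of finitely many draws from another prior, so (3.1) holds exactly for that Monte Carlo approximation. The model may also contain arbitrary control variables. If, given the controls and errors, the $x_i$ are independent Gaussian vectors with a common covariance and means linear in the controls, take $\Gamma$ to span the orthogonal complement of the intercept and controls. The proof then gives the factor $\{(d-1)/(d-1-a)\}^2$, where $d\ge5$ is the residual degrees of freedom.

**Remark 2.** A population calculation explains the two lemmas. Suppose that a Gaussian mixture $h$ makes $E\log h(\epsilon_1)$ stationary under translation, rescaling, and a common shift of its variances. Let $\psi=-h'/h$. By the heat equation, the last condition gives $E\psi'=E\psi^2$. The first two give $\operatorname{Cov}\{\epsilon_1,\psi(\epsilon_1)\}=1$. Hence the sandwich variance satisfies $E\psi^2/(E\psi')^2=1/E\psi^2\le\operatorname{Var}(\epsilon_1)$. This calculation is not used in the proofs.

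## 4. Oracle Properties

### 4.1. Heterogeneous model

Least squares itself satisfies (3.1), so we must show that $\hat\beta$ gains from heterogeneity. Call an estimator $\tilde\beta$ *equivariant* if adding $c_0+x_i^\top c$ to every $y_i$ adds $c$ to $\tilde\beta$. Define its risk per coefficient as $E\|X(\tilde\beta-\beta)\|^2/p$. For independent errors with a common mean and variance $\sigma^2$, least squares has risk $\sigma^2$ for every $p$.

Every equivariant estimator is $\hat\beta^{\rm ols}$ plus a function of $e$ and the covariates. If the error distribution is known, the best one under any quadratic loss is therefore the estimator of Pitman (1939),
$$\hat\beta^{\rm or}=(X^\top X)^{-1}X^\top\{y-E(\epsilon\mid e,Q)\}.$$
This is our oracle. It knows the distribution of the errors, but not any latent memberships.

Let $r_p$ and $r_p^{\rm or}$ be the risks of $\hat\beta$ and $\hat\beta^{\rm or}$ with $p$ covariates, keeping $n$, $a$, the prior, and the error distribution fixed. Then $r_p\ge r_p^{\rm or}$. The two covariance matrices are $r_p\Sigma^{-1}/(d-1)$ and $r_p^{\rm or}\Sigma^{-1}/(d-1)$; see (S3).

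Let $\phi_v$ be the $N(0,vI_N)$ density and let $T=E\|\epsilon\|^2$. Define
$$m(z)=E_U\iint\phi_v(z-\tau U)\,\tau^{a-1}\exp\{-\tau^2/(2v)\}\,d\tau\,dv,\qquad \bar m(z)=\frac{m(z)\exp\{-\|z\|^2/(2T)\}}{c_T},$$
where $c_T$ makes $\bar m$ a probability density. Let $\mathcal D$ be the Kullback–Leibler (KL) divergence of the law of $\epsilon$ from $\bar m$. For $0<\eta<1/2$, let $\mathcal P_\eta$ be the set of integers in $[\eta N,(1-\eta)N]$.

**Theorem 2.** *Assume (C1), (C2), $\eta N\ge8$, and $0<E\|\epsilon\|^4<\infty$. There is a constant $C_\eta$, depending only on $\eta$, such that*
$$\sum_{p\in\mathcal P_\eta}(r_p-r_p^{\rm or})^2\le C_\eta\,\frac{E\|\epsilon\|^4}{N^2}\,(\mathcal D+1).$$

Theorem 2 allows dependent errors. Its left side has of order $n$ terms, so most of them are small when $\mathcal D=o(n)$ and $E\|\epsilon\|^4=O(n^2)$. For the mixture prior, the following condition is enough.

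**(C3)** The $\epsilon_i$ are independent with a density $f$ that has a finite fourth moment and satisfies $\int f|\log f|<\infty$.

**Theorem 3.** *Assume (C1), and use the mixture prior with $a\in(0,1]$.*

*(1) If $f$ is a fixed density satisfying (C3) and $\log(1/a)=o(n)$, then*
$$\frac1n\sum_{p=1}^{n-6}(r_p-r_p^{\rm or})\to0. \tag{4.1}$$

*(2) Suppose that the errors are independent draws from a Gaussian mixture with $K_1$ distinct means in $[-B,B]$ and $K_2$ distinct variances in $[1/B,B]$. If $\eta N\ge8$, then*
$$\sum_{p\in\mathcal P_\eta}(r_p-r_p^{\rm or})^2\le C_{\eta,B}\{K_1K_2\log n+\log(1/a)\}.$$

Part (1) says that $r_p-r_p^{\rm or}=o(1)$ outside a set of $o(n)$ values of $p$. In part (2) with $a=1$, the excess risk is larger than $\delta$ for only $O(\delta^{-2}K_1K_2\log n)$ values in $\mathcal P_\eta$. The components may overlap and have arbitrarily small weights, and $K_1K_2$ may grow at any rate $o(n/\log n)$.

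The next lemma relates the oracle to the classical bound. Let $I(f)$ be the Fisher information for location, with $1/I(f)=0$ if it is infinite.

**Lemma 3.** *Under (C1) and (C3), $r_p^{\rm or}$ is nondecreasing in $p$, and*
$$\lim_{\kappa\downarrow0}\ \limsup_{n\to\infty}\ r^{\rm or}_{\lfloor\kappa n\rfloor}\le1/I(f).$$

Since $1/I(f)<\sigma^2$ for every non-Gaussian $f$, Theorem 3 gives a constant-factor gain over least squares on a positive fraction of the values of $p$.

**Remark 3.** A randomized version removes the exceptional dimensions. Let $k=\lceil\eta N\rceil$ and suppose that $p+2k\le(1-\eta)N$. Append $j$ artificial standard normal covariates, with $j$ uniform on $\{k+1,\dots,2k\}$, and keep the first $p$ coordinates of (2.4). The covariance is the average of $r_{p+j}\Sigma^{-1}/(d-j-1)$ over $j$. Under the conditions of Theorem 3(1), it is at most
$$\{r^{\rm or}_{p+2k}+o(1)\}\,\Sigma^{-1}/(d-2k-1),$$
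uniformly in such $p$. For $p=o(n)$ and small $\eta$, this comes arbitrarily close to the information bound. The cost is that the factor in (3.1) becomes $1+O\{k/(d-2k)\}$.

### 4.2. Homogeneous model

For Gaussian errors, least squares is the unique best equivariant estimator. No other equivariant estimator can therefore satisfy (3.1) with the factor one. The following theorem determines how close to one an adaptive estimator can come.

**Theorem 4.** *Assume (C1), and let $\gamma_n\in(0,1]$. The following are equivalent.*

*(1) There are equivariant estimators, indexed by $n$ and $p\le n-6$, whose risk given $\epsilon$ is at most $1+\gamma_n$ times that of least squares for every $\epsilon$, and whose risks satisfy (4.1) for every $f$ obeying (C3).*

*(2) $\log(1/\gamma_n)=o(n)$.*

*When (2) holds, the estimator (2.4) with the mixture prior and $a=\gamma_n$ has these properties.*

## 5. Discussion

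Under a Gaussian design, the numbers of distinct means and precisions need not be identified in order to estimate the slopes well. Integrating over a pooled variance and a common scale limits the loss from a wrong structure. With a sufficiently rich prior, it also recovers the gain available from knowing the error distribution, in the sense of (4.1).

The results have three main limitations. First, the exact inequality uses rotational invariance of the design, and we prove nothing for general fixed designs or for memberships that depend on the Gaussian covariates. Second, the oracle results for (2.4) allow exceptional values of $p$, so they do not establish efficiency along a prescribed sequence of dimensions; Remark 3 addresses this only by modifying the estimator. Third, we give no bound on the cost of computing (2.3) for the mixture prior, and report no numerical experiments.

## Supplementary Material

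### S1. Proofs of Lemmas 1 and 2

Condition (C1) gives $d\ge5$. Since $\|e\|^2\le2\|e-\tau QU\|^2+2\tau^2\|U\|^2$, we have
$$R\ge\frac{\|e\|^2+\tau^2}{2(1+\|U\|^2)}.$$
The first two derivatives of $R$, with respect to $Q$ or $e$, are locally bounded by a multiple of $(1+\tau^2)(1+\|U\|^2)$. Hence, locally on $\{e\ne0\}$, $R^{-b}$ and its first two derivatives are bounded by $(1+\tau^2)^{-b}$ times a polynomial in $\|U\|$. This bound is integrable against $(1+\tau)\tau^{a-1}d\tau$ and the law of $U$, because $2b\ge3>a+1$. This proves the finiteness and smoothness claims, and justifies differentiation under the integrals.

For a skew-symmetric matrix $A$, the first two derivatives of $\|Q\exp(tA)w\|^2$ at zero are
$$2(Qw)^\top A(Hw)\qquad\text{and}\qquad2\|QAw\|^2+2(Qw)^\top A^2w.$$
Direct calculation gives $\sum_{i<j}A_{ij}^2=-(N-1)I_N$ and $\sum_{i<j}\|QA_{ij}w\|^2=d\|w\|^2-\|Qw\|^2$. Thus
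$$\nabla R=2\,Qw\wedge Hw,\qquad \|\nabla R\|^2=4\|Qw\|^2\|Hw\|^2,\qquad LR=2(d\|Hw\|^2-p\|Qw\|^2).$$
The first identity gives the formula for $\nabla\log Z$. Since $4b(b+1)=d(d-2)$ and $\|Qw\|^2\le R$,
$$\frac{L(R^{-b})}{R^{-b}}=(d-2)\left\{\frac{d\|Qw\|^2\|Hw\|^2}{R^2}-\frac{d\|Hw\|^2}{R}+\frac{p\|Qw\|^2}{R}\right\}\le p(d-2).$$
Integration proves Lemma 1.

For Lemma 2, fix $Q$ and regard $R=\|e-\tau QU\|^2+\tau^2$ as a function of $e$ in the range of $Q$. Rescaling $\tau$ shows that $Z$ and $Z\langle\theta\rangle$ are homogeneous in $e$, of degrees $a+2-d$ and $a+3-d$, respectively. The derivative of $R^{-b}$ in the direction $e$ is $-(d-2)(e^\top Qw)R^{-b-1}$. Euler's identity gives both assertions. ∎

### S2. Proof of Theorem 1

If $\epsilon=0$, both estimators equal $\beta$. Fix $\epsilon\ne0$; all expectations in this proof are over the design. The rows of $X$ are independent $N(0,\Sigma)$ vectors, so the law of $Q$ is rotation invariant. Therefore $E(D_{ij}F)=0$ for every continuously differentiable $F$.

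Let $\chi_\delta=(\|Q\epsilon\|-\delta)_+$ for $\delta>0$. Apply the last identity to $F=\chi_\delta^2D_{ij}Z/Z$, extended by zero where $Q\epsilon=0$, and sum over $i<j$. This gives
$$E\big(\chi_\delta^2\|\nabla\log Z\|^2-2\chi_\delta\nabla\chi_\delta^\top\nabla\log Z\big)=E(\chi_\delta^2\,LZ/Z).$$
Completing the square and using Lemma 1, we obtain
$$E\|\nabla\chi_\delta-\chi_\delta\nabla\log Z\|^2\le E\|\nabla\chi_\delta\|^2+p(d-2)E\chi_\delta^2.$$

For $\chi=\|e\|$, we have $\nabla\chi=e\wedge H\epsilon/\|e\|$. Hence $E\|\nabla\chi\|^2=p\|\epsilon\|^2/N$, while $E\chi^2=d\|\epsilon\|^2/N$. Letting $\delta\downarrow0$ and using Fatou's lemma,
$$E\|\nabla\chi-\chi\nabla\log Z\|^2\le(d-1)^2\,\frac{p\|\epsilon\|^2}{N}. \tag{S1}$$

By Lemma 1, the vector $\nabla\chi-\chi\nabla\log Z$ lists the entries above the diagonal of $G-G^\top$, where
$$G=\frac{e(H\epsilon)^\top}{\|e\|}+(d-2)\|e\|\Big\langle\frac{Qw(Hw)^\top}{R}\Big\rangle.$$
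Since $G=QGH$, we have $G^2=0$. The norm of that vector is therefore $\|G\|_F$, which is at least $\|G^\top e\|/\|e\|$. By Lemma 2,
$$\frac{G^\top e}{\|e\|}=H\epsilon+(d-2-a)H\epsilon-(d-3-a)H\langle\theta\rangle=(d-1-a)H(\epsilon-\rho\langle\theta\rangle).$$
Also, $H(\epsilon-\rho\langle\theta\rangle)=X(\hat\beta-\beta)$. Thus (S1) yields
$$E\|X(\hat\beta-\beta)\|^2\le\Big(\frac{d-1}{d-1-a}\Big)^2\frac{p\|\epsilon\|^2}{N}. \tag{S2}$$
This is the assertion for prediction loss, because $d-1=n-p-2$ and $E\|H\epsilon\|^2=p\|\epsilon\|^2/N$.

Finally, write $X=O(X^\top X)^{1/2}$, where $O$ is a uniformly distributed orthonormal $p$-frame independent of $X^\top X$. Consider any estimator of the form $\tilde\beta=\beta+(X^\top X)^{-1}X^\top g(\epsilon,Q)$. Multiplying $O$ on the right by an orthogonal matrix changes neither its law nor $Q$. Hence $O^\top g$ is spherically symmetric, with length $\|Hg\|$. Since $E(X^\top X)^{-1}=\Sigma^{-1}/(d-1)$, it follows that
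$$E\tilde\beta=\beta,\qquad\operatorname{Cov}(\tilde\beta)=\frac{E\|Hg\|^2}{p}\,\frac{\Sigma^{-1}}{d-1} \tag{S3}$$
whenever $E\|Hg\|^2<\infty$. Apply (S3) to $\hat\beta$ and $\hat\beta^{\rm ols}$, and use (S2). ∎

### S3. Proof of Theorem 2

We may assume that $\mathcal D<\infty$, so that $\epsilon$ has a density. Constants $C$ in this proof depend only on $\eta$. The density $\bar m$ is well defined, because
$$c_T\le\iint(1+v/T)^{-N/2}\tau^{a-1}\exp\{-\tau^2/(2v)\}\,d\tau\,dv\le C_0\,a^{-1}(1+T)^2 \tag{S4}$$
for $N\ge6$, with an absolute constant $C_0$.

*Step 1: a posterior moment bound.* Let $\ell=(\|\theta\|^2+\tau^2)^{1/2}$. We claim that, for $p\in\mathcal P_\eta$,
$$E(\langle\ell^4\rangle\mid\epsilon)\le C\|\epsilon\|^4. \tag{S5}$$
By scaling, take $\|\epsilon\|=1$. The law of $U$ and the measure $\tau^{a-1}d\tau$ induce the measure $c_U\ell^{a-1}d\ell$ on $\ell$, where $c_U=E(1+\|U\|^2)^{-a/2}$. If $\ell\le1$, then $R\le4$. Hence $Z\ge c_U4^{-b}$.

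For fixed $w\ne0$, the ratio $W=\|Qw\|^2/\|w\|^2$ has the beta distribution with parameters $d/2$ and $p/2$. Its moment of order $-b$ is a generalized binomial coefficient:
$$EW^{-b}=\binom{N/2-1}{p/2}\le2^{N/2}.$$
Moreover, $R\ge W(\|w\|^2+\tau^2)$, and $\|w\|^2+\tau^2\ge(\ell-1)^2\ge\ell^2/4$ when $\ell\ge2$. Thus $E_QR^{-b}\le2^{N/2}(\ell^2/4)^{-b}$ for $\ell\ge2$, and this also holds if $w=0$.

Take $A=4\cdot2^{1/(2\eta)}$. Since $d\ge\eta N\ge8$,
$$E\langle\ell^4\,1(\ell>A)\rangle\le4^{d-2}2^{N/2}\int_A^\infty\ell^{6-d}d\ell\le A^7.$$
This proves (S5).

*Step 2: the chain rule.* Let $u_1,\dots,u_N$ be a uniformly random orthonormal basis, independent of $\epsilon$. The risks depend on the design only through $Q$. We may therefore take the column space in dimension $p$ to be the span of $u_1,\dots,u_p$, with residual projection $Q_p$.

Put $t_j=u_j^\top\epsilon$. Given the basis, let $F_p$ be the density of $(t_{p+1},\dots,t_N)$, and let $M_p$ be the integral of $m$ over the first $p$ coordinates. Then $f_p=F_{p-1}/F_p$ and $q_p=M_{p-1}/M_p$ are the true and working conditional densities of $t_p$ given $Q_p\epsilon$. Let $k_p=E\,\mathrm{KL}(f_p\|q_p)\ge0$ and $P=\lfloor(1-\eta)N\rfloor$. Telescoping gives
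$$\sum_{p=1}^Pk_p=E\log\left\{\frac{F_0(\epsilon)}{m(\epsilon)}\,\frac{M_P(Q_P\epsilon)}{F_P(Q_P\epsilon)}\right\}.$$
Insert the definition of $\bar m$ and use $\|Q_P\epsilon\|\le\|\epsilon\|$. Jensen's inequality then bounds the right side by
$$\mathcal D+\log\left[c_T^{-1}E\int m(z)\exp\{-\|Q_Pz\|^2/(2T)\}\,dz\right].$$

The function $m$ is homogeneous of degree $a+2-N$. In polar coordinates, the expression in square brackets therefore equals $E\|Q_P\omega\|^{-(a+2)}$, for any unit vector $\omega$. With $d_P=N-P$, this is at most
$$E\|Q_P\omega\|^{-4}=\frac{(N-2)(N-4)}{(d_P-2)(d_P-4)}\le C.$$
Consequently,
$$\sum_{p=1}^Pk_p\le\mathcal D+C. \tag{S6}$$

*Step 3: from divergence to risk.* Fix $p\in\mathcal P_\eta$ and put $\nu=E\|\epsilon\|^4/N^2$. The density $q_p$ is the posterior mixture of $N(u_p^\top\theta,v)$. Given $(\tau,U)$, the posterior law of $v$ is that of $R/\chi^2_{d-2}$, whose second moment is $R^2/\{(d-4)(d-6)\}$.

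Given $Q_p$, the vector $u_p$ is uniform on the unit sphere of the column space. The average of $(u_p^\top\theta)^4$ over $u_p$ is thus at most $3\|\theta\|^4/p^2$. Using $R\le(\|\epsilon\|+\ell)^2$, (S5), and $Et_p^4\le3\nu$, we obtain
$$E\int t^4(f_p+q_p)\,dt\le C\nu. \tag{S7}$$

Let $t^*$ and $\hat t=u_p^\top\langle\theta\rangle$ be the means of $f_p$ and $q_p$. Uniformity of $u_p$ gives $r_p=E(t_p-\rho\hat t)^2$ and $r_p^{\rm or}=E(t_p-t^*)^2$. Since $t^*$ is a conditional mean,
$$r_p-r_p^{\rm or}=E(\rho\hat t-t^*)^2\le2E(\hat t-t^*)^2+C\nu^{1/2}N^{-2}.$$
By Hölder's inequality,
$$|\hat t-t^*|\le\Big\{\int t^4(f_p+q_p)\,dt\Big\}^{1/4}\|f_p-q_p\|_1^{3/4}.$$
Pinsker's inequality gives $\|f_p-q_p\|_1^3\le4\,\mathrm{KL}(f_p\|q_p)$. By the Cauchy–Schwarz inequality and (S7), $E(\hat t-t^*)^2\le C(\nu k_p)^{1/2}$. Hence
$$(r_p-r_p^{\rm or})^2\le C\nu(k_p+N^{-4}).$$
Summing over $p$ and applying (S6) completes the proof. ∎

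### S4. Proof of Theorem 3

Let $\Pi$ be the measure on $\vartheta$ given by the mixture prior and (2.2). The function $m$ is the $\Pi$-integral of the density of a centered sample from $h_\vartheta$. Restrict this integral to a set $\mathcal A$ with $0<\Pi(\mathcal A)<\infty$. Jensen's inequality, the fact that centering cannot increase KL divergence, and (S4) give
$$\mathcal D\le n\sup_{\vartheta\in\mathcal A}\mathrm{KL}(f\|h_\vartheta)-\log\Pi(\mathcal A)+\log(1/a)+2\log(1+T)+C. \tag{S8}$$
Here $T=N\sigma^2$. We also have $E\|\epsilon\|^4\le n^2E\epsilon_1^4$.

*Part (1).* Finite Gaussian mixtures are dense among densities in $L^1$, so there is a sequence of them, $h_j$, converging to $f$ almost everywhere. Let $\phi$ be the standard normal density and fix $0<\lambda<1$. The function $-\log\{(1-\lambda)h_j+\lambda\phi\}$ is bounded above by $-\log(\lambda\phi)$, which is integrable under $f$. By the reverse Fatou lemma,
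$$\limsup_j\mathrm{KL}\{f\,\|\,(1-\lambda)h_j+\lambda\phi\}\le-\log(1-\lambda).$$
Thus, for each $\delta>0$, some finite Gaussian mixture has divergence less than $\delta$. It can be written as $h_\vartheta$ with $\tau=1$ and $v$ equal to half its smallest variance.

For fixed $K_1$ and $K_2$, the bound $|\log h_\vartheta(z)|\le C(1+z^2)$ holds locally uniformly in $\vartheta$. Hence $\mathrm{KL}(f\|h_\vartheta)$ is continuous in $\vartheta$, and is less than $\delta$ on a small neighborhood $\mathcal A$. The mass $\Pi(\mathcal A)$ is bounded below uniformly in $n$ and $a$. Since $\delta$ is arbitrary, (S8) gives $\mathcal D=o(n)$.

Theorem 2 and the Cauchy–Schwarz inequality now show that the terms with $p\in\mathcal P_\eta$ contribute $o(1)$ to (4.1). By Theorem 1, every other term lies between $0$ and $(4/3)^2\sigma^2$. There are at most $2\eta n+2$ such terms. Let $\eta\downarrow0$.

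*Part (2).* Represent $f$ as $h_\vartheta$ with $\tau=1$ and $v=1/B$, and let $\pi^0$ be its weights. Define $\mathcal A$ by keeping the true $K_1$ and $K_2$, letting each of $\tau$, $v$, $\mu_k$, and $s_{k'}$ exceed its true value by an amount in $[0,1/n]$, and requiring $\pi_{kk'}\ge(1-1/n)\pi^0_{kk'}$.

The last set is a simplex with uniform probability $n^{-(K_1K_2-1)}$. Therefore $-\log\Pi(\mathcal A)\le C_BK_1K_2\log n$. The divergence between two mixtures is at most the divergence between their weights plus the largest divergence between matched components. On $\mathcal A$, this is at most $C_B/n$. Apply (S8) and Theorem 2. ∎

### S5. Proofs of Lemma 3 and Theorem 4

*Proof of Lemma 3.* In the notation of Section S3, $u_1$ is also uniform on the unit sphere of the column space. Thus $r_p^{\rm or}$ is the expected conditional variance of $t_1$, given the basis and $t_{p+1},\dots,t_N$. This is nondecreasing in $p$.

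For the limit, we may take $x_i\sim N(0,I_p)$, $E\epsilon_1=0$, $\alpha=0$, and $\beta=0$. Let $g$ be smooth and compactly supported, with $Eg'(\epsilon_1)=1$. The infimum of $Eg(\epsilon_1)^2$ over such functions is $1/I(f)$ (Huber (1981, Sec. 4.4)).

For small $\kappa$, put $p=\lfloor\kappa n\rfloor$ and $n_1=\lfloor\kappa^{1/3}n\rfloor$. Let $(\alpha_1,\beta_1)$ be the least squares fit to the first $n_1$ observations. By the decomposition in Section S2, $\|\beta_1\|^2$ is distributed as $\|H\epsilon\|^2$ for this subsample, divided by an independent $\chi^2_{n_1-p}$ variable. Hence $E\|\beta_1\|^4\le C\kappa^{4/3}$ for large $n$. Also, $\alpha_1=\bar\epsilon-\bar x^\top\beta_1$, where $\bar x$ is independent of $\beta_1$, so $E\alpha_1^4\to0$.

The estimator
$$\tilde\beta=\beta_1+\frac1{n-n_1}\sum_{i>n_1}x_i\,g(y_i-\alpha_1-x_i^\top\beta_1)$$
is equivariant. Put $\Delta=|\alpha_1|+\|\beta_1\|$, and condition on the first subsample. By Gaussian integration by parts, the mean of $\tilde\beta$ is
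$$\beta_1\{1-Eg'(\epsilon_n-\alpha_1-x_n^\top\beta_1)\},$$
which has norm at most $C\Delta^2$. The trace of its covariance is at most $p\{Eg(\epsilon_1)^2+C\Delta\}/(n-n_1)$.

By (S3) and the optimality of the oracle, $p\,r_p^{\rm or}/(d-1)\le E\|\tilde\beta\|^2$. It follows that
$$\limsup_n r_p^{\rm or}\le Eg(\epsilon_1)^2+C\kappa^{1/3},$$
where $C$ depends only on $f$ and $g$. Let $\kappa\downarrow0$, and then take the infimum over $g$. ∎

*Proof of Theorem 4.* Suppose that (2) holds, and take $a=\gamma_n$. Since $d\ge5$, the factor in Theorem 1 is at most $\{4/(4-a)\}^2\le1+a$. Theorem 3(1) gives (4.1).

Conversely, suppose that (1) holds and that $\gamma_n\le\exp(-cn)$ along a subsequence, for some $0<c<1$. By equivariance, each estimator satisfies $X(\tilde\beta-\beta)=H\epsilon+g$, where $g$ is a function of $e$ and the covariates. Under standard normal errors, $H\epsilon$ has conditional mean zero given these variables. The risk is therefore $1+E_\phi\|g\|^2/p$, so $E_\phi\|g\|^2\le p\gamma_n$.

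Let $f=(1-c/2)N(0,1)+(c/2)N(0,1/2)$, with variance $\sigma^2$. This density satisfies (C3), and $f\le\exp(c/2)\,\phi$. Along the subsequence,
$$E_f\|g\|^2/p\le\exp(cn/2)\,\gamma_n\to0.$$
Hence the risk under $f$ tends to $\sigma^2$, uniformly in $p$.

Since $f$ is not Gaussian, $1/I(f)<\sigma^2$. By Lemma 3, there are $\kappa,c'>0$ such that $r_p^{\rm or}\le\sigma^2-c'$ for all $p\le\kappa n$ and all large $n$. Every excess risk is nonnegative, so the average in (4.1) has lower limit at least $\kappa c'$ along the subsequence. This contradicts (1). ∎

## References

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proceedings of the National Academy of Sciences* **116**, 5451–5460.

Bartolucci, F. and Scaccia, L. (2005). The use of mixtures for dealing with non-normal regression errors. *Computational Statistics & Data Analysis* **48**, 821–834.

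Bean, D., Bickel, P. J., El Karoui, N. and Yu, B. (2013). Optimal M-estimation in high-dimensional regression. *Proceedings of the National Academy of Sciences* **110**, 14563–14568.

Bellec, P. C. and Koriyama, T. (2025). Error estimation and adaptive tuning for unregularized robust M-estimator. *Journal of Machine Learning Research* **26**.

Bickel, P. J. (1982). On adaptive estimation. *The Annals of Statistics* **10**, 647–671.

Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. *The Annals of Statistics* **18**, 471–493.

Chae, M., Kim, Y. and Kleijn, B. J. K. (2019). The semi-parametric Bernstein–von Mises theorem for regression models with symmetric errors. *Statistica Sinica* **29**, 1465–1487.

Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *The Annals of Mathematical Statistics* **29**, 972–994.

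El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences* **110**, 14557–14562.

Fan, Y. and Yin, G. (2024). Gaussian mixture models with concave penalized fusion. *Statistica Sinica* **34**, 2115–2139.

George, E. I. (1986). Minimax multiple shrinkage estimation. *The Annals of Statistics* **14**, 188–205.

Huber, P. J. (1981). *Robust Statistics*. Wiley, New York.

Lee, K., Chae, M. and Lin, L. (2020). Bayesian high-dimensional semi-parametric inference beyond sub-Gaussian errors. arXiv:2008.13174.

Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association* **112**, 410–423.

Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* **30**, 391–421.

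Spiess, J. (2017). Unbiased shrinkage estimation. arXiv:1708.06436.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics* **9**, 1135–1151.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics* **27**, 1564–1599.
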